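# Optimal sampling for piecewise polynomial dictionaries in high dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Optimal sampling for least squares requires the inverse Christoffel function of the approximation space. For a linearised ReLU network this function can have exponentially many pieces, and cancellations between neurons create peaks that no single dictionary element reveals. We ask how many hyperplanes it takes to create such a peak. We consider sums of polynomials of fixed degree, each multiplied by at most $k$ out of $m$ halfspace indicators in $\mathbb R^s$. This covers shallow ReLU and maxout networks, adaptive regression splines and oblique tree ensembles. For every log-concave measure, we prove that $2k$ hyperplanes at a time determine the inverse Christoffel function of this space, up to a factor that is polynomial in $m$ and $s$ for fixed $k$. The factor does not depend on the position of the hyperplanes, and the number $2k$ is optimal. As a consequence, Gramian estimation and optimal sampling on convex polytopes take polynomial time for all these dictionaries.

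**Key words.** least squares, optimal sampling, Christoffel function, hyperplane arrangements, log-concave measures

## 1 Introduction

Weighted least squares approximates a function in a $d$-dimensional space from $\mathcal O(d\log d)$ evaluations, provided the points are drawn according to the inverse Christoffel function [CM17]. In nonlinear approximation the space is usually a linearisation of the model class and is known only through a dictionary. Trunschke and Nouy [TN24] estimate the Gramian of such a dictionary by iterative refinement. They assume that the intermediate densities can be sampled and leave the sampling itself as an open problem.

The difficulty is to find the peaks of these densities. Two almost identical neurons can cancel everywhere except on a thin wedge, where the inverse Christoffel function is then huge. In high dimensions, $m$ hyperplanes can form $2^m$ cells, and ever larger groups of hyperplanes might hide further peaks. How many hyperplanes must be examined together to see all of them?

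### 1.1 Contributions and Structure

The answer is twice the interaction order of the dictionary, whatever the dimension.

Section 1.2 fixes the setting, and Section 2 describes a stratified estimator of the Gramian. Section 3 contains the main result (Theorem 1): every function of order $k$ splits stably into functions that involve only $2k$ hyperplanes. We deduce that the estimator needs polynomially many points (Theorem 6), and that optimal sampling on polytopes needs no sampling oracle (Corollary 7). Section 4 gives examples and shows that $2k$ cannot be lowered. It also shows that sampling can be NP-hard if either bounded order or log-concavity is dropped. Section 5 discusses limitations.

### 1.2 Setting and related work

**Least squares approximation.** Let $\rho$ be a probability measure with a log-concave density on $\mathbb R^s$, and let $\mathcal X$ be the interior of its support. We write $\|\cdot\|$ for the $L^2(\rho)$-norm, $\|\cdot\|_\lambda$ for the $L^2(\lambda)$-norm and $\rho_R$ for $\rho$ conditioned on $R$.

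A dictionary $B:\mathbb R^s\to\mathbb R^D$ spans a space $\mathcal V$ of dimension $d\ge1$ and has the Gramian $G=\int BB^\intercal\,\mathrm d\rho$. For a positive semi-definite matrix $H$, put $\mathfrak K_H=B^\intercal H^+B$. The inverse Christoffel function and the optimal measure are
$$\mathfrak K_{\mathcal V}(x)=\sup_{v\in\mathcal V\setminus\{0\}}\frac{v(x)^2}{\|v\|^2}=\mathfrak K_G(x),\qquad \mu_{\mathcal V}=\tfrac1d\,\mathfrak K_{\mathcal V}\,\rho .$$
Given points and a weight function, let $\|v\|_n^2=\frac1n\sum_iw(x_i)v(x_i)^2$. Let $u_{\mathcal V}$ and $u_{\mathcal V,n}$ be the best approximations of $u$ in $\mathcal V$ for $\|\cdot\|$ and $\|\cdot\|_n$. With $w=d/\mathfrak K_{\mathcal V}$ and $n\ge Cd\ln(2d/p)$ independent points from $\mu_{\mathcal V}$, the bound
$$\|v\|_n^2\ge\tfrac12\|v\|^2\qquad\text{for all }v\in\mathcal V\tag{1}$$
holds with probability at least $1-p$ [CM17].

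**Dictionaries of bounded order.** Let $\ell_1,\dots,\ell_m$ be non-constant affine functions, and put $\chi_I=\prod_{i\in I}\chi\{\ell_i>0\}$. Let $\mathcal W\subset L^2(\rho)$ be the space of functions
$$f=\sum_{|I|\le k}P_I\,\chi_I,\qquad P_I\text{ polynomials of degree at most }r.\tag{2}$$
We call $k$ the *order*. For $S\subseteq\{1,\dots,m\}$, the subspace $\mathcal W_S$ uses only sets $I\subseteq S$. We study arbitrary dictionaries with $\mathcal V\subseteq\mathcal W$. For $r=0$, the filtration by order is that of Varchenko and Gelfand [VG87].

**Monte Carlo approach.** One can estimate $G$ from a pool drawn from $\rho$ and then subsample this pool [AC20, Mig21, ACD22]. The pool may need a size of order $\|\mathfrak K_{\mathcal V}\|_{L^\infty}$ [TN24], which is unbounded already for two hyperplanes. Herremans and Adcock [HA25] make this dependence logarithmic, for a regularised Christoffel function, but they also assume that their intermediate densities can be sampled.

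Computing $G$ entry by entry does not resolve the problem. The entries are #P-hard to compute on a cube [DF88], and polynomial accuracy is insufficient when $G$ is exponentially ill-conditioned.

**Framing approach.** A priori bounds on $\mathfrak K_{\mathcal V}$ are known for polynomial spaces on regular domains [AH20, DC22]. For shallow networks on spheres, the spectrum of $G$ is controlled by the separation of the neurons [LMX25]. We assume no separation. For $k=1$, restriction to lines is used in [DS] to control a network with large cancelling weights by its norm. For $k\ge2$ one must also handle nearly coincident intersections of hyperplanes, at all scales and arbitrarily far in the tails of $\rho$.

**Quantitative Helly theorems.** Bárány, Katchalski and Pach [BKP82] showed that $2s$ of the halfspaces defining a polytope in $\mathbb R^s$ determine its volume up to a factor depending on $s$. This corresponds to $k=s$ and $r=0$, where $\mathfrak K_{\mathcal W}(x)$ is the reciprocal mass of the cell containing $x$. Theorem 1 replaces the dimension by the order.

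## 2 Stratified estimation of the Gramian

If $2k$ hyperplanes locate every peak, the pool should contain points from every region that $2k$ hyperplanes cut out. These regions are convex, so they can be sampled. Fix $\delta\in(0,\frac12]$ and $M\in\mathbb N$.

1. List all intersections $R_1,\dots,R_L$ of at most $2k$ halfspaces $\{\pm\ell_i>0\}$ that have positive mass, including $\mathbb R^s$. Thus $L\le(2m+1)^{2k}$.
2. Find estimates with $|\hat z_a/\rho(R_a)-1|\le\delta/2$, and order the list so that $\hat z_1\le\dots\le\hat z_L$.
3. Draw independent points $x_{a1},\dots,x_{aM}\sim\rho_{R_a}$ for every $a$.
4. With the strata $T_a=R_a\setminus\bigcup_{b<a}R_b$, set
$$\hat\rho=\sum_{a=1}^L\frac{\hat z_a}M\sum_{j=1}^M\chi_{T_a}(x_{aj})\,\delta_{x_{aj}},\qquad\hat G=\int BB^\intercal\,\mathrm d\hat\rho .$$

Counting a point only in the first set that contains it is a device from [KLM89]. Here the ordering ensures that points in small regions receive small weights. The function $u$ is never evaluated.

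## 3 Theory

Put $N=m+s$. Constants $c,C>0$ depend only on $k$ and $r$, and $A\lesssim B$ means $A\le N^CB$. A parameter is *small* if it is of size $N^{-C}$, with $C$ large enough in terms of the exponents fixed before it.

### 3.1 Uniform framing by $2k$ hyperplanes

**Theorem 1.** *There is $C=C(k,r)$ such that, with $\kappa=(m+s)^C$, the following holds for every log-concave $\rho$ and all $\ell_1,\dots,\ell_m$. Every $f\in\mathcal W$ can be written as*
$$f=\sum_{|S|\le2k}f_S,\qquad f_S\in\mathcal W_S,\qquad\sum_S\|f_S\|\le\kappa\|f\|.\tag{3}$$
*Consequently, $\rho$-almost everywhere,*
$$\max_{|S|\le2k}\mathfrak K_{\mathcal W_S}\le\mathfrak K_{\mathcal W}\le\kappa^2\max_{|S|\le2k}\mathfrak K_{\mathcal W_S}.\tag{4}$$

The proof lowers the order of $f$ by one at a time. Individual terms of (2) can be far larger than $f$, so we group the terms that can cancel and read each group off a random $k$-dimensional section. We need four lemmas, the first of which collects known facts.

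**Lemma 2.** *Let $\lambda$ be a probability measure with log-concave density $F$ on $\mathbb R^n$. Let $P\ne0$ be a polynomial of degree at most $q$, where $q\ge1$.*

- *(a) [CW01] $\lambda(|P|\le\alpha\|P\|_\lambda)\le C_q\alpha^{1/q}$, and the $L^1$-, $L^2$- and $L^4$-norms of $P$ agree up to a factor $C_q$.*
- *(b) If $0\le\lambda'\le\lambda$ has total mass $a>0$, then $\|P\|_\lambda^2\le C_qa^{-2q-1}\int P^2\,\mathrm d\lambda'$.*
- *(c) [LV07] Marginals of $\lambda$ and their distribution functions are log-concave. Closed halfspaces containing the barycentre have mass at least $1/e$.*
- *(d) [LV07, KS16] If $\lambda$ is isotropic, then $F(u)\le C_ne^{-c_n|u|}$ everywhere and $F(u)\ge c_n$ for $|u|\le1/9$.*
- *(e) [BM11] $\int\ln(\sup F/F)\,\mathrm d\lambda\le n$.*

Part (b) follows from (a) with $\alpha=(a/2C_q)^q$.

Let $\mathcal A$ be the space of affine functions. For now assume $1\le k\le s$ and *general position*, meaning that any $s+1$ or fewer of the $\ell_i$ are linearly independent in $\mathcal A$. The letters $I,J,O$ denote index sets of size $k$, and $L_I=\operatorname{span}\{\ell_i:i\in I\}$.

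Call $I$ *active* if the $\ell_i$, $i\in I$, have a common zero in $\mathcal X$. Otherwise, separating the origin from the image of $\mathcal X$ under $(\ell_i)_{i\in I}$ gives coefficients, not all zero, with
$$\textstyle\sum_{i\in I}\alpha_i\ell_i\ge0\quad\text{on }\mathcal X.\tag{5}$$

For active $I$, the functional $g\mapsto\int(1+g)_+\,\mathrm d\rho$ is convex, differentiable and coercive on $L_I$. Let $g_I$ be a minimiser and put
$$W_I=\{g_I>-1\},\qquad z_I=\rho(W_I),\qquad\|\cdot\|_I=\|\cdot\|_{\rho_{W_I}}.$$
By stationarity, every element of $L_I$ has mean zero under $\rho_{W_I}$. This construction is the one behind zonoid depth [KM97].

Let $d_O(I,J)$ be the largest distance from a unit vector of $L_I$ to $L_J$, measured in $\|\cdot\|_O$. This is the usual gap metric on subspaces of equal dimension. Equivalent norms give equivalent gap metrics.

**Lemma 3.** *Let $I$ be active.*

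- *(a) If $h\in\mathcal A$ and $\|h\|_I\le1/60$, then $U=\{g_I+h>-\frac12\}$ satisfies $\rho(U\cap W_I)\ge z_I/3$ and $\rho(U)\le2z_I$.*
- *(b) There is an absolute $c_1>0$ with the following property. If $d_I(I,J)\le c_1$, then $J$ is active, and $\|\cdot\|_I$ and $\|\cdot\|_J$ are equivalent on $\mathcal A$ with absolute constants.*

*Proof.* See Appendix A.1. ∎

**Lemma 4.** *Let $I$ be active. There are affine coordinates $(t,y)\in\mathbb R^k\times\mathbb R^{s-k}$ with $L_I=\operatorname{span}(t_1,\dots,t_k)$ and $|\nabla g_I|_1\le1/24$, and a log-concave probability measure $\nu$ on $\mathbb R^{s-k}$, such that*
$$\iint\!\int_{[-3,3]^k}\phi\big(t,(1-\theta)y'+\theta y\big)\,\mathrm dt\,\mathrm d\nu(y)\,\mathrm d\nu(y')\le Cs^k\int\phi\,\mathrm d\rho_{W_I}$$
*for all $\phi\ge0$ and $0\le\theta\le1/(4s)$.*

*Proof.* See Appendix A.2. ∎

Here and below, $\nabla$ is the gradient in $t$. If $s=k$, the variable $y$ is absent.

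Next consider a simple polytope $E\subset\mathbb R^k$ whose facet functions $\ell_i$ are oriented to be positive inside. Call $\xi\in\mathbb R^k$ *generic* if $t\mapsto\xi\cdot t$ takes distinct values at the vertices. At a vertex $u$ with facets $I$, write $\xi=\sum_{i\in I}\lambda_i\nabla\ell_i$ and define the signed cone
$$\Gamma_u^\xi=\prod_{i\in I}\big(\chi\{\ell_i>0\}-\chi\{\lambda_i<0\}\big).$$
It vanishes unless $\lambda_i\ell_i\ge0$ for all $i\in I$. The Lawrence–Varchenko formula [Var87, Law91] states that $\chi_E=\sum_u\Gamma_u^\xi$ almost everywhere.

**Lemma 5.** *Let $E\subset\mathbb R^k$ be a simple polytope of volume $|E|$.*

- *(a) If an affine function $a\ge0$ has maximum $1$ on $E$, then $|E\cap\{a\ge\alpha\}|\ge(1-\alpha)^k|E|$ for $\alpha\in[0,1]$.*
- *(b) Let $A$ be a set of vertices. If generic $\xi$ and $\xi'$ order every pair of vertices $u\in A$, $u'\notin A$ in the same way, then $\sum_{u\in A}\Gamma_u^\xi=\sum_{u\in A}\Gamma_u^{\xi'}$ as polynomials in the formal variables $\chi\{\ell_i>0\}$.*
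- *(c) There are positively rescaled facet functions $a_1,\dots,a_k$ with $|E|\,|\det(\nabla a_j)|\ge c$, and a decomposition $\chi_E=\sum_\Delta\epsilon_\Delta\chi_\Delta$ almost everywhere, with signs $\epsilon_\Delta$ and at most one term per vertex. Each $\Delta$ is a polytope cut out by at most $2k$ facet hyperplanes of $E$, and $0\le a_j\le2k$ on $\Delta$.*

*Proof.* See Appendix A.3. ∎

**Proof of Theorem 1.** The framing (4) follows from (3), since $|f(x)|\le\sum_S\mathfrak K_{\mathcal W_S}(x)^{1/2}\|f_S\|$. We prove (3) for $f\ne0$.

*Step 0: reductions.* Since $\mathcal W$ has finite dimension, there is a compact set $Z$ avoiding the hyperplanes with $\|v\|\le2\|v\chi_Z\|$ for all $v\in\mathcal W$. Perturb the $\ell_i$ into general position, keeping their signs on $Z$ and at most doubling the norm of (2). Split the perturbed function, and restore the original $\ell_i$ in each summand. Nothing changes on $Z$, so this splits $f$ with a loss of a factor $4$. We may therefore assume general position.

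We use induction on $k$, the case $k=0$ being trivial. If $I$ is inactive, (5) shows that one sign pattern of $(\ell_i)_{i\in I}$ does not occur in $\mathcal X$. Expanding the indicator of this pattern expresses $\chi_I$ through terms of lower order. If $k>s$, every $I$ is inactive. It thus suffices to prove the following for $k\le s$.

> There are $\lesssim1$ functions of norm $\lesssim\|f\|$, each in some $\mathcal W_S$ with $|S|\le2k$, whose sum equals $\sum_{I\text{ active}}P_I\chi_I$ up to terms of lower order.

Indeed, subtracting these functions from $f$ leaves a function of order $k-1$ and norm $\lesssim\|f\|$.

*Step 1: clusters.* Lemma 4 with $\theta=0$ and Lemma 2(b) give $\Lambda=N^C$ such that, for every active $O$ and in its coordinates,
$$\Lambda^{-1}[a]\le\|a\|_O\le\Lambda[a],\qquad[a]^2:=|\nabla a|^2+\|a(0,\cdot)\|_\nu^2,\qquad a\in\mathcal A.\tag{6}$$
Put $\varepsilon=10^{-3}/(k\Lambda N^k)$ and let $\eta$ be small. Join two active sets $I,J$ if $d_I(I,J)\le\eta$ or $d_J(I,J)\le\eta$. There are at most $N^k$ connected components, and we treat them separately.

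Fix a component $\mathcal C$ and some $O\in\mathcal C$. As long as $d_O(O,I)\le c_1$, Lemma 3(b) gives $d_O(I,J)\le C\eta$ for every neighbour $J$ of $I$. Induction along a path therefore yields $d_O(O,I)\le CN^k\eta\le c_1$ for all $I\in\mathcal C$. The same lemma gives $d_O(I,J)\ge c\eta$ for $I\in\mathcal C$ and every $J\notin\mathcal C$, active or not.

From now on we use the coordinates of $O$ and write $g=g_O$ and $z=z_O$. Call $J$ *transversal* if the $\nabla\ell_i$, $i\in J$, are independent. Their common zero set is then an affine graph $t=v_J(y)$, and $L_J=\{\xi\cdot(t-v_J(y)):\xi\in\mathbb R^k\}$.

In the norm $[\cdot]$, the distance from $a$ to $L_O$ is $\|a(0,\cdot)\|_\nu$, and the gap between transversal $I$ and $J$ is at most $\|v_I-v_J\|_\nu$. Hence, by (6) and for small $\eta$, all $I\in\mathcal C$ are transversal and
$$\|v_I\|_\nu\le\varepsilon,\qquad\|v_I-v_J\|_\nu\gtrsim1\quad\text{for transversal }J\notin\mathcal C.\tag{7}$$
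For $a\in\mathcal A$ put $a^I(y)=a(v_I(y),y)$, so that
$$a(t,y)=\nabla a\cdot(t-v_I(y))+a^I(y).\tag{8}$$

*Step 2: a good section.* There is a point $y_0$ with the following properties, for all $I\in\mathcal C$.

- (S1) $|v_I(y_0)|\le\frac12$, and $|v_I(y_0)-v_J(y_0)|\gtrsim1$ for transversal $J\notin\mathcal C$.
- (S2) $\|\ell_i^I\|_\nu\le\Lambda'|\ell_i^I(y_0)|$ for all $i$, where $\Lambda'=N^C\ge6$.
- (S3) $\displaystyle\sum_{q=0}^r\int\!\!\int_{[-3,3]^k}f\big(t,y_0+q\theta(y-y_0)\big)^2\,\mathrm dt\,\mathrm d\nu(y)\lesssim\|f\|^2/z$.
- (S4) The arrangement in the section $y=y_0$ is simple: hyperplanes with a common point have independent gradients.

To see this, draw $y_0\sim\nu$. Conditions (S1) and (S2) each fail with probability at most $1/4$, by (7), Markov's inequality, Lemma 2(a) and a union bound. This fixes $\Lambda'$, and we then fix a small $\theta$, as required in Step 5. Condition (S3) fails with probability at most $1/4$ by Lemma 4. Condition (S4) holds almost surely, since a dependence among at most $k+1$ gradients produces a nonzero affine function of $y$.

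Add $2k$ hyperplanes, depending only on $t$, that bound a box between $[-1,1]^k$ and $[-2,2]^k$. Generic offsets preserve (S4), and (S2) holds for the new functions by (7) and (S1).

Call the vertices $v_I(y_0)$, $I\in\mathcal C$, *marked*. All other vertices of the enlarged arrangement are at distance $\gtrsim1$ from them. Choose $\xi$ at random in the ball of radius $\varepsilon$ around $\nabla g$. By a union bound, some choice takes distinct values at all vertices and satisfies, for a small $\gamma$,
$$|\xi\cdot(u-u')|\ge\gamma\qquad\text{for marked }u\text{ and unmarked }u'.\tag{9}$$
By (6) and (7), we also have
$$|\xi|_1\le\tfrac1{20},\qquad\|\xi\cdot(t-v_I)-g\|_O\le2\Lambda\varepsilon\le\tfrac1{120}\quad\text{for }I\in\mathcal C.\tag{10}$$

*Step 3: the summands.* Let $E$ run over the cells of the section that have a marked vertex. There are at most $2^kN^k$ of them, and they lie in the box. Let $f_E$ be the polynomial on $\mathbb R^s$ obtained from (2) by giving each indicator its value inside $E$.

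Decompose $E$ by Lemma 5(c). Each piece $\Delta$ is simple by (S4). Using the cones of $\Delta$, set
$$\psi_\Delta=\sum_{u\text{ marked vertex of }\Delta}\Gamma_u^\xi.$$
This is a polynomial of degree at most $k$ in at most $2k$ of the original indicators. We read it as a function on all of $\mathbb R^s$. Then $|\psi_\Delta|\le4^k$, and $f_E\psi_\Delta\in\mathcal W_S$ for some $|S|\le2k$.

For $I\in\mathcal C$, let $\partial_I$ take the alternating sum of a cellwise constant function over the $2^k$ cells at $v_I(y_0)$, with signs $\prod_{i\in I}\operatorname{sgn}\ell_i$. The coefficient of $\chi_I$ in $\psi_\Delta$ is $\partial_I\chi_\Delta$. Indeed, both equal the product of these signs on $\Delta$ if $v_I(y_0)$ is a vertex of $\Delta$, and both vanish otherwise.

Moreover, $\partial_I\chi_I=1$, while $\partial_I$ annihilates every other indicator in (2). Thus $\sum_Ef_E\,\partial_I\chi_E=P_I$, and
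$$\sum_E\sum_\Delta\epsilon_\Delta f_E\psi_\Delta=\sum_{I\in\mathcal C}P_I\chi_I+\text{terms of lower order}.$$
It remains to prove $\|f_E\psi_\Delta\|\lesssim\|f\|$.

*Step 4: the support of $\psi_\Delta$.* Let $a_1,\dots,a_k$ be as in Lemma 5(c). By (S2), $\|a_j^I\|_\nu\le2k\Lambda'$ whenever $v_I(y_0)$ is a marked vertex of $\Delta$.

Choose $\sigma$ small, with $2k\sigma<\gamma$, such that the $2k$ directions $\xi\pm\sigma\nabla a_j$ are generic. By (9) and Lemma 5(b), each of these directions defines the same function $\psi_\Delta$ on $\mathbb R^s$. So if $\psi_\Delta(t,y)\ne0$, then for each direction the cone at some marked vertex $v_I(y_0)$ is nonzero at $(t,y)$. Summing the inequalities $\lambda_i\ell_i\ge0$ of this cone and using (8), we obtain
$$0\le\xi\cdot(t-v_I(y))\pm\sigma(a_j-a_j^I)=:\pm\sigma a_j+g+h_j^\pm.\tag{11}$$
For small $\sigma$, (6) and (10) give $\|h_j^\pm\|_O\le1/60$. Running over the choices of vertices, we cover $\{\psi_\Delta\ne0\}$ by at most $C$ convex sets
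$$K=\big\{\pm\sigma a_j+g+h_j^\pm>-\tfrac12\ \text{ for all }j\text{ and both signs}\big\}.$$

Averaging the two inequalities for $j=1$ shows that $K$ lies in a set $U$ as in Lemma 3(a). Hence $\rho(U)\le2z$, and by Lemma 2(b) the norms $\|\cdot\|_{\rho_U}$ and $\|\cdot\|_O$ are equivalent on $\mathcal A$. By (6), the variance of any $a\in\mathcal A$ under $\rho_U$ is then $\gtrsim|\nabla a|^2$. The covariance matrix $\Sigma$ of $(a_1,\dots,a_k)$ thus satisfies
$$\sqrt{\det\Sigma}\gtrsim|\det(\nabla a_j)|\ge c/|E|.$$

Express the functions $a_j,g,h_j^\pm$ in coordinates $u\in\mathbb R^n$, $n\le3k+1$, that are isotropic under $\rho_U$. On $K$ we have $\sigma|a_j|\le C(1+|u|)$ for all $j$. Within the ball of radius $R\ge1$, these inequalities define a set of volume at most $CR^n\sigma^{-k}/\sqrt{\det\Sigma}$. Summing over shells with Lemma 2(d) gives
$$\rho(K)\lesssim z\,|E|.\tag{12}$$

*Step 5: the norm of $f_E$ on $K$.* Let $v_J(y_0)$, $J\in\mathcal C$, be a marked vertex of $E$. Draw $\tau$ uniformly from $E$ and, independently, $y\sim\nu$. Put
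$$x_0=(\tau,y_0),\qquad x=\big(\tau+v_J(y)-v_J(y_0),\,y\big),\qquad x_q=x_0+q\theta(x-x_0).$$
By (8), $a(x)-a(x_0)=a^J(y)-a^J(y_0)$ for every $a\in\mathcal A$. Orient and scale each $\ell_i$ to be non-negative on $E$ with maximum $1$. By (S2), the increment $\ell_i(x)-\ell_i(x_0)$ then has $L^2$-norm at most $\Lambda'+1$.

Each of the following conditions fails with probability at most $1/6$.

1. $|v_I(y)|\le\frac12$ for all $I\in\mathcal C$. This follows from (7).
2. $\sigma|a_j(x)-a_j^I(y)|\le\frac14$ for all $j$ and all marked vertices $v_I(y_0)$ of $\Delta$. This follows from Markov's inequality for small $\sigma$.
3. Every $\ell_i$ is positive at $x_0,\dots,x_r$. By Lemma 5(a), $\mathbb P[\ell_i(x_0)<\alpha]\le k\alpha$, so it suffices to take $\theta$ small in terms of $\Lambda'$.

Let $\mathcal G$ be the set of pairs $(\tau,y)$ satisfying all three. On $\mathcal G$, the points $x$ and $x_q$ have their $t$-coordinates in $[-3,3]^k$. By (10), the expressions in (11) have modulus less than $\frac12$ at $x$, so $x\in K$. Also $f(x_q)=f_E(x_q)$, so Lagrange extrapolation along the line through $x_0$ and $x$ gives $|f_E(x)|\lesssim\max_{q\le r}|f(x_q)|$.

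Let $\omega$ be the image of $\chi_{\mathcal G}\,\mathrm d\tau\,\mathrm d\nu$ under $(\tau,y)\mapsto x$. For fixed $y$, the maps from $\tau$ to $x$ and to $x_q$ are translations. Therefore (S3) gives
$$\int f_E^2\,\mathrm d\omega\lesssim\|f\|^2/z.$$
The measure $\omega$ has mass at least $|E|/2$, and Lemma 4 gives $\omega\le Cs^kz^{-1}\chi_K\rho$. By (12), the measure $\lambda'=z\omega/(Cs^k\rho(K))\le\rho_K$ has mass $\gtrsim1$. Since $K$ is convex, Lemma 2(b) applies and yields
$$\int_Kf_E^2\,\mathrm d\rho\lesssim z\int f_E^2\,\mathrm d\omega\lesssim\|f\|^2.$$
Summing over the sets $K$ proves $\|f_E\psi_\Delta\|\lesssim\|f\|$. ∎

**Remark.** For $r\le1$, the factor $\kappa$ can be taken independent of $s$. The function (2) then depends on at most $m+(m+1)^k$ affine forms, and Theorem 1 applies to the corresponding marginal of $\rho$.

### 3.2 Matrix framing with high probability

We now return to the estimator of Section 2.

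**Theorem 6.** *Let $\mathcal V\subseteq\mathcal W$, $p\in(0,1)$ and $M\ge C\kappa^4d^2/(\delta^2p)$. With probability at least $1-p$,*
$$(1-\delta)G\preceq\hat G\preceq(1+\delta)G.\tag{13}$$
*A point selected from the pool proportionally to $\mathfrak K_{\hat G}\hat\rho$ has a law within total variation distance $p+3\delta$ of $\mu_{\mathcal V}$. For any fixed $H\succeq0$ with $\int\mathfrak K_H\,\mathrm d\rho>0$, selection proportionally to $\mathfrak K_H\hat\rho$ approximates the normalised measure $\mathfrak K_H\rho$ with the same accuracy.*

*Proof.* The strata partition $\mathbb R^s$, so $(1-\frac\delta2)\rho\le\mathbb E\hat\rho\le(1+\frac\delta2)\rho$. By independence,
$$\operatorname{Var}\int\phi\,\mathrm d\hat\rho\le\frac1M\int\phi^2\beta\,\mathrm d\rho,\qquad\beta=\sum_a\frac{\hat z_a^2}{\rho(R_a)}\chi_{T_a}.$$
A point of $R_b$ lies in a stratum $T_a$ with $a\le b$. Hence $\beta\le\frac54\hat z_b\le2\rho(R_b)$ on $R_b$.

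For $|S|\le2k$, a function $f_S\in\mathcal W_S$ is a polynomial on each cell $R$ of the subarrangement $S$. All such cells of positive mass are in the list. Lemma 2(a) for $\rho_R$ gives
$$\int f_S^4\beta\,\mathrm d\rho\le2\sum_R\rho(R)\int_Rf_S^4\,\mathrm d\rho\le C\sum_R\Big(\int_Rf_S^2\,\mathrm d\rho\Big)^2\le C\|f_S\|^4.$$
With (3), it follows that $\|f\|_{L^4(\beta\rho)}\le C\kappa\|f\|$ on $\mathcal W$.

In an orthonormal basis of $\mathcal V$, each entry of the empirical Gramian therefore has variance at most $C\kappa^4/M$. The mean of this matrix is within $\delta/2$ of the identity in operator norm. Chebyshev's inequality in the Frobenius norm proves (13).

On the event (13), we have $\mathfrak K_{\hat G}\le\mathfrak K_G/(1-\delta)$ and $\int\mathfrak K_{\hat G}\,\mathrm d\hat\rho=d$. The selected point thus lies in a set $A$ with probability at most
$$p+\frac{1+\delta/2}{1-\delta}\,\mu_{\mathcal V}(A)\le\mu_{\mathcal V}(A)+p+3\delta.$$
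For fixed $H$, use $\int\mathfrak K_H\,\mathrm d\hat\rho=\operatorname{tr}(H^+\hat G)\ge(1-\delta)\int\mathfrak K_H\,\mathrm d\rho$ in the same way. ∎

The last assertion provides, to any prescribed accuracy, the sampler that [TN24] assumes. In the next statement, arithmetic operations on reals have unit cost.

**Corollary 7.** *Fix $k$ and $r$. Let $\rho$ be uniform on a full-dimensional polytope given by rational inequalities, and let the dictionary be given in the form (2) with rational data. In time polynomial in the input length, $1/\delta$ and $1/p$, one can*

- *(a) compute a matrix satisfying (13) with probability at least $1-p$;*
- *(b) draw a point within total variation distance $\delta$ of $\mu_{\mathcal V}$;*
- *(c) compute $n=\mathcal O(d\ln(2d/p))$ points and weights such that, for an event $\mathcal E$ of probability at least $1-p$ and every $u\in L^2(\rho)$,*
$$\mathbb E\big[\|u-u_{\mathcal V,n}\|^2\chi_{\mathcal E}\big]\le7\,\|u-u_{\mathcal V}\|^2.$$

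*Proof.* Each region meets the domain in a rational polytope, and linear programming decides whether it has interior. Its volume can be approximated, and almost uniform points can be drawn from it, in polynomial time [DFK91]. Only polynomially many calls are needed, so their total failure probability and sampling error can be made as small as required. Theorem 6 gives (a) and (b).

For (c), draw $n$ points independently by (b), each with accuracy $p/(3n)$. They can be coupled to coincide with an exact sample from $\mu_{\mathcal V}$ with probability at least $1-p/3$. Use the weights $d/\mathfrak K_{\hat G}$ from (a), with $\delta=\frac12$ and failure probability $p/3$. These lie between $\frac12$ and $\frac32$ times the optimal weights.

Let $\mathcal E$ be the event that the coupling, (13) and (1) all succeed. On $\mathcal E$ we have $\|u_{\mathcal V,n}-u_{\mathcal V}\|^2\le6\|u-u_{\mathcal V}\|_n^2$, where the right-hand side uses the exact sample and the optimal weights. Take expectations and apply Pythagoras' theorem. ∎

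## 4 Examples

### 4.1 Dictionaries of bounded order

Corollary 7 applies to the following dictionaries, for all rational values of their parameters.

| Dictionary | $k$ | $r$ |
|---|---|---|
| Parameter derivatives of a ReLU network with one hidden layer | $1$ | $1$ |
| The same for maxout units with $q$ pieces | $q-1$ | $1$ |
| The same for two hidden ReLU layers, the second with fan-in $q$ | $q+1$ | $1$ |
| Products of $q$ hinge functions, as in adaptive regression splines | $q$ | $q$ |
| Leaf indicators of an ensemble of oblique trees of depth $q$ | $q$ | $0$ |

In the third row, the argument of a second-layer neuron is affine on each of the $2^q$ sign patterns of its inputs. Each pattern contributes at most one further hyperplane.

### 4.2 Sharpness

**The number $2k$ is optimal.** Let $\rho$ be uniform on $[-1,1]^k$, and take the $2k$ hyperplanes $x_j=\pm\varepsilon$. The indicator of $(-\varepsilon,\varepsilon)^k$ lies in $\mathcal W$, so $\mathfrak K_{\mathcal W}\ge\varepsilon^{-k}$ on this cube. If a hyperplane is omitted, the cell containing the cube is a box of mass at least $\varepsilon^{k-1}/2$. Norm equivalence for polynomials on a box then gives $\mathfrak K_{\mathcal W_S}\le C\varepsilon^{1-k}$ there. Letting $\varepsilon\to0$ shows that (4) fails with $2k-1$ in place of $2k$, for any $\kappa$.

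**A polynomial factor is needed.** Take the standard Gaussian measure, $r=0$ and the $m=s$ coordinate hyperplanes. The Walsh functions of degree at most $k$ form an orthonormal basis. Hence $\mathfrak K_{\mathcal W}\ge\binom mk$, whereas $\mathfrak K_{\mathcal W_S}\le4^k$ for $|S|\le2k$.

### 4.3 Hard instances

For a dictionary $\{1,\varphi\}$ with $\varphi\ne0$, the optimal measure gives mass at least $\frac12$ to $\{\varphi\ne0\}$. Sampling it with accuracy $\frac14$ therefore finds a point of this set with probability at least $\frac14$. This is NP-hard in the following two cases.

**Unbounded order.** We adapt the idea of [RBB17]. Given a 3-CNF formula with three distinct variables per clause, let $c_j(x)$ be the sum of the literals $\pm x_i$ of clause $j$. On the uniform cube $[-1,1]^s$, consider the network with two hidden layers
$$\varphi(x)=\Big(\tfrac12-\sum_i(1-|x_i|)-\sum_j(-1-c_j(x))_+\Big)_+.$$
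It is positive near every satisfying vertex. Conversely, $\varphi(x)>0$ forces $\operatorname{sgn}x$ to satisfy the formula.

**Measures that are not log-concave.** For a subset sum instance $(a,b)\in\mathbb N^s\times\mathbb N$, let $\rho$ be uniform on $([0,\varepsilon]\cup[1,1+\varepsilon])^s$ with $\varepsilon=1/(4|a|_1)$. The function $\varphi=\chi\{|a\cdot x-b|<\frac12\}$ has order one and uses two hyperplanes. On the support of $\rho$, it is nonzero exactly where $a\cdot\lfloor x\rfloor=b$.

## 5 Discussion

For log-concave measures and dictionaries of bounded order, optimal sampling reduces to sampling and volume estimation on polynomially many convex sets.

**Sampling.** For a Gaussian measure, both tasks reduce to dimension at most $2k$. Since Gramians add, the estimator also handles explicit finite mixtures of log-concave measures, one component at a time. This includes triangulated non-convex domains.

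**Practical implementation.** We have not optimised the exponent in $\kappa$, and the proof gives a large one. Corollary 7 is a complexity statement, and we have not tested the estimator numerically. Its mean is within a factor $1\pm\delta/2$ of $G$ for every $M$, so it can be run with smaller pools than Theorem 6 requires.

**Analysis.** The optimal exponent in Theorem 1 remains open. Smooth activations are not covered either: a cluster of smooth neurons can generate derivatives of arbitrarily high order, so a different argument would be needed.

## A Proof of Lemmas 3, 4 and 5

### A.1 Proof of Lemma 3

Write $g,W,z$ for $g_I,W_I,z_I$.

(a) Chebyshev's inequality gives $\rho_W(|h|\ge\frac14)\le\frac1{225}$, and Lemma 2(c) gives $\rho_W(g\ge0)\ge1/e$. Hence $\rho_W(U)\ge1/3$.

If $g=0$, then $z=1$ and the second claim is trivial. Otherwise $\Psi(a)=\rho(U\cap\{g\le a\})$ is log-concave. Since $h>\frac14$ on $U\cap\{g\le-\frac34\}$, we have $\Psi(-\frac34)-\Psi(-1)\le z/225$. Markov's inequality for $1+g$ gives $\rho_W(g>5)\le1/6$, so $\Psi(5)-\Psi(-1)\ge z/6$. If $A=\Psi(-1)$ were at least $z$, concavity of $\ln\Psi$ would give
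$$\frac z{7A}\le\ln\frac{\Psi(5)}A\le24\ln\frac{\Psi(-3/4)}A\le\frac{24z}{225A},$$
which is false. Therefore $\rho(U)\le A+z\le2z$.

(b) Elements of $L_I$ have mean zero under $\rho_W$. Every $a\in L_J$ thus satisfies
$$\Big|\int a\,\mathrm d\rho_W\Big|\le c_1\|a\|_I.\tag{14}$$
For sufficiently small $c_1$, Lemma 2(a) shows that no nonzero $a\in L_J$ is non-negative on $\mathcal X$. By (5), $J$ is active.

The function $1+g$ has $L^1(\rho_W)$-norm one, so $\|g\|_I$ is bounded by an absolute constant. Hence $L_J$ contains an element $g+h$ with $\|h\|_I\le1/60$. Lemma 2(c) for $\rho_{W_J}$ and part (a) give
$$z_J/e\le\rho(g+h\ge0)\le2z.$$
On the other hand, (14) and Lemma 2(a),(c) give $\rho_W(g_J\ge0)\ge1/e-Cc_1\ge1/3$. Thus $\rho(W\cap W_J)\ge z/3\ge z_J/(6e)$. Lemma 2(b), applied in both directions, proves the equivalence of the norms. ∎

### A.2 Proof of Lemma 4

Let $F$ be the density of $\rho_{W_I}$, and let $t_1,\dots,t_k$ be an orthonormal basis of $L_I$. The $t$-marginal is then isotropic.

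Fix a simplex centred at the origin inside $\{|t|<1/9\}$, and balls of sufficiently small constant radius around its vertices. By Lemma 2(d), each ball has marginal mass at least $c$. By Lemma 2(e) and Markov's inequality, the convex set $\{F\ge e^{-Cs}\sup F\}$ contains a point above each ball, provided $C$ is large. Choose $y$ so that these $k+1$ points lie in $\{y=0\}$. Then
$$F(t,0)\ge e^{-Cs}\sup F\qquad\text{for }t\in[-c,c]^k.$$

Let $\tilde\nu$ have a density proportional to $F(0,y)$ on the convex set where $F(0,y)\ge e^{-(C+2)s}\sup F$, and zero elsewhere. By Lemma 2(e), this set carries at least half of $\int F(0,y)\,\mathrm dy$. That integral is at least $c$ by Lemma 2(d). So $\tilde\nu$ is log-concave with density at most $CF(0,\cdot)$.

Put $\alpha=1/(4s)$. For $t\in[-c\alpha,c\alpha]^k$ and $y,y'$ in the above convex set, the point
$$x=\big(t,\ (1-\alpha)((1-\theta)y'+\theta y)\big)$$
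is a convex combination of $(0,y')$, $(0,y)$ and $(t/\alpha,0)$. The last two points have total weight at most $1/(2s)$, so log-concavity gives $F(x)\ge cF(0,y')$.

For fixed $y$, the map $(t,y')\mapsto x$ has Jacobian at least $(1-\frac1{2s})^s\ge\frac12$. If $t$ is uniform and $y'\sim\tilde\nu$, then $x$ therefore has density at most $Cs^kF$. Let $\nu$ be the image of $\tilde\nu$ under multiplication by $1-\alpha$, and average over $y$.

Finally, $g_I$ is linear in $t$ and exceeds $-1$ on the cube $[-c\alpha,c\alpha]^k$. Rescale $t$ so that this cube becomes $[-24,24]^k$. Then $|\nabla g_I|_1\le1/24$, and restriction to $[-3,3]^k$ gives the claim. ∎

### A.3 Proof of Lemma 5

(a) Shrink $E$ by the factor $1-\alpha$ towards a maximiser of $a$.

(b) Write each factor of $\Gamma_u^\xi$ as $\chi\{\lambda_i>0\}-\chi\{\ell_i\le0\}$ and expand. For $Q\subseteq I$, the condition that $\lambda_i>0$ for all $i\in I\setminus Q$ says that $u$ minimises $\xi$ on the face $E_Q=E\cap\{\ell_i=0:i\in Q\}$. Hence
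$$\sum_{u\in A}\Gamma_u^\xi=\sum_{Q:\,E_Q\ne\emptyset}(-1)^{|Q|}\,\chi\Big\{\operatorname*{arg\,min}_{t\in E_Q}\xi\cdot t\in A\Big\}\prod_{i\in Q}\chi\{\ell_i\le0\}.$$
Whether the minimiser belongs to $A$ depends only on how $\xi$ orders vertices in $A$ against vertices outside $A$.

(c) Scale all facet functions to have maximum $1$ on $E$. Choose $a_1,\dots,a_k$ among them so as to maximise $|\det(\nabla a_j)|$. By Cramer's rule, every scaled facet gradient is a combination of the $\nabla a_j$ with coefficients in $[-1,1]$.

Integrating (a) over $\alpha$ shows that every scaled facet function is at least $1/(k+1)$ at the centroid $\bar t$. So $E$ contains the parallelepiped where $|a_j(t)-a_j(\bar t)|\le1/(k(k+1))$ for all $j$. This proves the volume bound.

Choose $\alpha_j\in[1,2]$ such that $\zeta=-\sum_j\alpha_j\nabla a_j$ is generic. Multiply the Lawrence–Varchenko formula $\chi_E=\sum_u\Gamma_u^\zeta$ by $\prod_j\chi\{a_j>0\}$. The left-hand side is unchanged almost everywhere. Each nonzero term on the right becomes the signed indicator of an intersection $\Delta$ of at most $2k$ halfspaces. On $\Delta$ we have $a_j\ge0$ and
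$$\sum_j\alpha_ja_j\le\sum_j\alpha_ja_j(u)\le2k.$$
Thus $\Delta$ is bounded and $0\le a_j\le2k$ on it. ∎
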